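# One Identity for Generalized Resampling: A Short Proof of the GRIS Convergence Theorem

Claude

*Autonomous unpublished manuscript*

$$\mathbb E\big[g(Y)\,S\big]=\int g\,\hat p$$

| Choice of $g$ | Consequence |
|---|---|
| $f/\hat p$ | The integral estimate is unbiased |
| $\operatorname{sign}(\bar p-p_Y)$ | A bound on the integrated density error |
| $\bar p/p_Y-1$, truncated | A mean-square bound on the density ratio |
| $(f/\hat p)^2$ | An exact formula for the excess variance |

Fig. 1. *The proof at a glance. Here $Y$ is the resampled output, $p_Y$ its density, $S$ the sum of resampling weights, and $\bar p$ the normalized form of the target $\hat p$. Under the assumptions of Section 3, each guarantee comes from inserting a suitable function into one identity.*

Generalized resampled importance sampling (GRIS) justifies reusing correlated light paths between pixels. Suppose the inputs carry non-negative unbiased contribution weights, and the multiple importance sampling (MIS) weights partition unity over the target's support. Lin et al. [2022] prove that the output distribution then approaches the target whenever the variance of the weight sum vanishes. For non-negative integrands bounded by a multiple of the target, they also bound the integration variance and find its limit.

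We give a short, self-contained proof of all these statements under the same assumptions. It combines the classical proper weighting identity with the Cauchy–Schwarz inequality. The main simplification is to express the second moment of the *ideal* estimator through the *actual* sample. The two variances can then be subtracted directly, and the intractable output density never enters the variance analysis.

The same calculation at least halves the error term in the original variance bound. The resulting bound is optimal given only the mean and variance of the weight sum and the bound on the integrand-to-target ratio.

CCS Concepts: • **Computing methodologies** → **Rendering**.

## 1 INTRODUCTION

A real-time renderer can afford few new paths per frame, so it gains much from reusing old ones. ReSTIR [Bitterli et al. 2020] does this by repeatedly applying resampled importance sampling (RIS) [Talbot et al. 2005]. After a few rounds, the candidates are correlated, come from different pixels, and have densities that are impractical to evaluate.

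Lin et al. [2022] handle this situation with GRIS. Their central result is that one number, the variance of the resampling weight sum, controls both the output distribution and the integration error. They state it in three parts: Theorem A.2 for the distribution, Theorem A.3 for the limiting variance, and Theorem 1 for finite sample counts. We treat these, together with the unbiasedness they rest on, as one theorem.

It is natural to study the output density first and then transfer the findings to the estimator. But this density is the least accessible object in the algorithm, since selection divides by a random weight sum. Multiplying by that sum cancels the division and leaves expectations we can compute exactly. We show that these expectations suffice for the whole theorem.

Specifically, under the assumptions of Lin et al., restated in Section 3.1, we:

- Obtain all five conclusions on distribution convergence from one inequality (Section 4.3),
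- Compute the excess variance exactly for $0\le f\le C\hat p$ and a weight sum of finite variance, without using the output density (Section 5.1), and
- Sharpen the finite-sample bound for such $f$, and show the new bound is attained (Section 5.3).

We use no result of Lin et al. or of the resampling literature, only basic measure theory. The three formulas that carry the proof are boxed. The starred section (⋆) goes beyond the original theorem and is optional.

### 1.1 Paper Roadmap

Section 2 credits the ideas we build on, and Section 3 states the assumptions and the theorem. The proof runs from Section 4.2 to Section 5.2. Section 6 compares it with earlier arguments. Appendix A proves the sharp bound, and Appendix B matches our assumptions to the original ones.

| Symbol | Meaning |
|---|---|
| $\hat p,\ Z,\ \bar p$ | Target function, its integral, and the density $\hat p/Z$ |
| $X_i,\ W_i$ | Input sample and its unbiased contribution weight |
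| $T_i,\ J_i$ | Shift mapping and its absolute Jacobian determinant |
| $m_i,\ w_i$ | MIS weight and resampling weight |
| $S,\ \sigma^2,\ \delta$ | The sum $\sum_i w_i$, its variance, and $\sigma/Z$ |
| $Y,\ W_Y,\ p_Y$ | Output sample, its contribution weight, and its density |
| $f,\ h,\ C$ | Integrand, the ratio $f/\hat p$, and an upper bound for that ratio |

Table 1. *Symbols used in this paper.*

## 2 BACKGROUND

Resampling for rendering descends from sampling importance resampling [Rubin 1987]; Wyman et al. [2023] give a tutorial account. We discuss only the work closest to our argument.

### 2.1 Analysis of Resampling

*Proper weighting.* A weighted sample is *proper* if its weighted expectations reproduce integrals against the target [Liu 2001; Naesseth et al. 2019]. It is well known that a resampled particle stays proper when given the total weight [Martino et al. 2018]. Our Equation 2 is this fact for GRIS, and is a restatement of the unbiasedness proved by Lin et al.

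*Divergence bounds.* Extended-space constructions [Andrieu et al. 2010] regard the normalized weight sum as a change of measure. Huggins and Roy [2019] bound total variation and $\chi^2$ errors of sequential Monte Carlo samplers through conditional particle filters. Domke and Sheldon [2019] bound a Kullback–Leibler divergence for general properly weighted pairs. The principle that a concentrated weight sum gives a good sample is thus established.

*Covariance inequalities.* Hartley and Ross [1954] write the bias of a ratio estimator as a covariance with its denominator, and bound it by Cauchy–Schwarz. Our Equation 3 applies their idea to the selected sample. Recovering a $\chi^2$ bound from it uses the equality case of the Hammersley–Chapman–Robbins inequality [Chapman and Robbins 1951; Hammersley 1950].

We contribute the arrangement of these tools into a complete proof, and the variance calculation of Section 5. We know of no earlier statement of Equation 7 or Theorem 5.1.

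## 3 GENERALIZED RIS REVIEW

All domains are $\sigma$-finite measure spaces, and all sets and functions are measurable. The support of a non-negative function is the set where it is positive. The support of a random variable is that of its density.

### 3.1 Inputs and Assumptions

Fix a target $\hat p:\Omega\to[0,\infty)$ with $0<Z=\int\hat p<\infty$, and let $\bar p=\hat p/Z$. GRIS takes $M$ pairs $(X_i,W_i)$ with $X_i\in\Omega_i$. The pairs may depend on each other in any way.

**(H1) Contribution weights.** Each $X_i$ has a density, $W_i\ge0$, and for all $\varphi\ge0$,
$$\mathbb E[\varphi(X_i)W_i]=\int_{\operatorname{supp}X_i}\varphi .$$

**(H2) Shift mappings.** Each $T_i$ maps a set $\mathcal D(T_i)\subset\Omega_i$ bijectively onto a subset of $\Omega$, with Jacobian $J_i$. Put $A_i=\mathcal D(T_i)\cap\operatorname{supp}X_i$ and $B_i=T_i(A_i)$. We need only the change of variables formula: for all $\psi\ge0$,
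$$\int_{A_i}\psi(T_i(x))\,J_i(x)\,\mathrm dx=\int_{B_i}\psi .$$

**(H3) MIS weights and coverage.** The functions $m_i\ge0$ satisfy $\sum_i m_i\mathbf 1_{B_i}=1$ on $\operatorname{supp}\hat p$.

### 3.2 The Resampling Step

If $X_i\in\mathcal D(T_i)$, let $Y_i=T_i(X_i)$ and
$$w_i=m_i(Y_i)\,\hat p(Y_i)\,W_i\,J_i(X_i). \tag{1}$$
Otherwise let $w_i=0$, and read any term containing $w_i$ as zero. Write $S=\sum_i w_i$. Given the inputs, GRIS outputs $Y=Y_i$ with probability $w_i/S$, along with $W_Y=S/\hat p(Y)$.

*Null samples.* If $S=0$, the output is a null sample $\varnothing$ with $W_Y=0$. We adjoin $\varnothing$ to $\Omega$ as a point of measure one, set $\hat p(\varnothing)=f(\varnothing)=0$, and use $0/0=0$. Integrals with no stated domain include this point, so our error bounds also count failed selections.

### 3.3 The Guarantees

Let $\sigma^2=\operatorname{Var}[S]$. The inputs, shifts and MIS weights may all change with $M$, while $\hat p$ and $f$ stay fixed. Limits are taken as $M\to\infty$.

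**Theorem 3.1 (Lin et al. [2022]).** *Assume (H1)–(H3) for each $M$ considered.*

**(a) Unbiasedness.** *For every integrable $f$, $\ \mathbb E[f(Y)W_Y]=\int_{\operatorname{supp}\hat p}f$. Also, $Y$ has a density $p_Y$, which is positive almost everywhere on $\operatorname{supp}\hat p$.*

**(b) Sample distribution** (their Theorem A.2). *If $\sigma\to0$, then*

1. *$\Pr[\,|p_Y(Y)-\bar p(Y)|>\varepsilon\,]\to0$ for every $\varepsilon>0$;*
2. *$\mathbb E\big[(\bar p(Y)/p_Y(Y)-1)^2\big]\to0$;*
3. *$\int|p_Y-\bar p|\to0$;*
4. *at almost every $y$ where $p_Y(y)$ has a limit, that limit is $\bar p(y)$;*
5. *$\Pr[Y\in A]\to\int_A\bar p$ for every set $A$.*

*For the remaining parts, assume $0\le f\le C\hat p$ with $C>0$, so that $\operatorname{supp}f\subset\operatorname{supp}\hat p$. Let $X$ have density $\bar p$, and define the excess variance*
$$\Delta=\operatorname{Var}[f(Y)W_Y]-\operatorname{Var}\!\left[\frac{f(X)}{\bar p(X)}\right].$$

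**(c) Finite sample counts** (their Theorem 1). *If $\sigma<\infty$, then $|\Delta|\le b$, where $b=C^2\sigma(Z+2\sigma)$.*

**(d) Limiting variance** (their Theorem A.3). *If $\sigma\to0$, then*

1. *$f(Y)W_Y-f(Y)/\bar p(Y)\to0$ in mean square, in mean, and in probability;*
2. *$\Delta\to0$;*
3. *$\operatorname{Var}[f(Y)W_Y]\to0$ if $\hat p\propto f$.*

*Proof.* Sections 4.2, 4.3, 5.1 and 5.2 prove parts (a) to (d), respectively. □

## 4 WEIGHTING BY THE WEIGHT SUM

### 4.1 Overview

We first show that weighting $Y$ by $S/Z$ gives it exactly the distribution $\bar p$, for every $M$. What remains is the cost of dropping this weight. Since $S/Z$ has mean one and standard deviation $\delta=\sigma/Z$, Cauchy–Schwarz bounds that cost in terms of $\delta$.

### 4.2 Unbiased Integration

Take any $g\ge0$. Averaging over the selection cancels $S$ against the denominator of $w_i/S$. Applying (H1) and then (H2) gives
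$$
\mathbb E[g(Y)S]=\sum_i\mathbb E[g(Y_i)\,w_i]
=\sum_i\int_{A_i}(g\,m_i\,\hat p)(T_i(x))\,J_i(x)\,\mathrm dx
=\sum_i\int_{B_i}g\,m_i\,\hat p .
$$
The event $S=0$ contributes zero to both sides of the first equality. By (H3),
$$\boxed{\ \mathbb E[g(Y)\,S]=\int g\,\hat p .\ } \tag{2}$$
Taking positive and negative parts extends this to every $g$ with $g\hat p$ integrable.

The choice $g=1$ gives $\mathbb E[S]=Z$. Next, let $h=f/\hat p$ on $\operatorname{supp}\hat p$ and $h=0$ elsewhere. Then $f(Y)W_Y=h(Y)S$, so the choice $g=h$ gives unbiasedness.

Finally, take $g=\mathbf 1_A$ for a set $A$ not containing $\varnothing$. As $S>0$ whenever $Y\in A$, we get $\Pr[Y\in A]=0$ exactly when $\int_A\hat p=0$. Hence $p_Y$ exists by the Radon–Nikodym theorem, and is positive almost everywhere on $\operatorname{supp}\hat p$. This proves (a).

### 4.3 Convergence to the Target Distribution

From here on $\sigma<\infty$, which holds for all large $M$ when $\sigma\to0$. For bounded $g$, divide Equation 2 by $Z$, subtract $\mathbb E[g(Y)]$, and apply Cauchy–Schwarz:
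$$\boxed{\ \int g\,(\bar p-p_Y)=\mathbb E\!\left[g(Y)\Big(\frac SZ-1\Big)\right]\le\delta\,\sqrt{\mathbb E[g(Y)^2]} .\ } \tag{3}$$

*Absolute error.* The choice $g=\operatorname{sign}(\bar p-p_Y)$ gives
$$\int|p_Y-\bar p|\le\delta, \tag{4}$$
which proves (b3) and (b5). By Fatou's lemma, $\liminf_M|p_Y-\bar p|=0$ almost everywhere, which proves (b4).

For (b1), let $E=\{y:|p_Y(y)-\bar p(y)|>\varepsilon\}$. By Equation 4, $E$ has measure at most $\delta/\varepsilon$, and $\Pr[Y\in E]\le\delta+\int_E\bar p$. Both terms vanish, the second because $\bar p$ is a fixed integrable function and the measure of $E$ tends to zero.

*Relative error.* Let $r=\bar p/p_Y-1$ where $p_Y>0$, and $r=0$ elsewhere. For $n\ge1$, the function $g=\min(r,n)$ lies in $[-1,n]$ and satisfies $g^2\le gr$. Thus
$$\mathbb E[g(Y)^2]\le\int g\,r\,p_Y=\int g\,(\bar p-p_Y)\le\delta\sqrt{\mathbb E[g(Y)^2]},$$
so $\mathbb E[g(Y)^2]\le\delta^2$. Monotone convergence in $n$ gives
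$$\mathbb E\!\left[\Big(\frac{\bar p(Y)}{p_Y(Y)}-1\Big)^2\right]\le\delta^2, \tag{5}$$
which proves (b2) and completes (b).

## 5 VARIANCE ANALYSIS

This section uses Equation 2 but nothing from Section 4.3. We now assume $0\le f\le C\hat p$, so $0\le h\le C$.

### 5.1 Finite Sample Counts

The actual estimator is $h(Y)S$, and the ideal one is $f(X)/\bar p(X)=Zh(X)$. Both have mean $\int f$, so $\Delta$ is the difference of their second moments. Equation 2 with $g=h^2$ expresses the ideal second moment through the actual sample:
$$\mathbb E\big[Z^2h(X)^2\big]=Z\int h^2\hat p=\mathbb E\big[h(Y)^2\,SZ\big]. \tag{6}$$
Subtracting this from $\mathbb E[h(Y)^2S^2]$ leaves
$$\boxed{\ \Delta=\mathbb E\big[h(Y)^2\,S\,(S-Z)\big].\ } \tag{7}$$
Since $\mathbb E[S^2]=Z^2+\sigma^2$, Cauchy–Schwarz gives
$$|\Delta|\le C^2\,\mathbb E\big[S\,|S-Z|\big]\le C^2\sigma\sqrt{Z^2+\sigma^2}\le C^2\sigma(Z+\sigma)\le b. \tag{8}$$
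This proves (c).

### 5.2 Limiting Variance

Equation 8 proves (d2). If $\hat p\propto f$, the ideal estimator is constant, so (d3) follows. For (d1),
$$\left|f(Y)W_Y-\frac{f(Y)}{\bar p(Y)}\right|=h(Y)\,|S-Z|\le C\,|S-Z| .$$
The mean square is therefore at most $C^2\sigma^2\to0$, which also gives convergence in mean and in probability. The proof of Theorem 3.1 is complete.

### 5.3 The Sharp Bound ⋆

Equation 8 ignores that $h^2$ cannot change sign. Centering $h^2$ before estimating recovers all of the loss.

**Theorem 5.1.** *Assume (H1)–(H3), $0\le f\le C\hat p$ and $\sigma<\infty$. With $\rho=\sqrt{Z^2+\sigma^2}$,*
$$\tfrac12C^2\sigma(\sigma-\rho)\ \le\ \Delta\ \le\ \tfrac12C^2\sigma(\sigma+\rho). \tag{9}$$
*In particular, $|\Delta|\le b/2$. For all $Z>0$, $C>0$ and $\sigma\ge0$, each endpoint is attained by some GRIS instance and integrand with these parameters.*

*Proof.* Appendix A. □

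For small $\sigma$, the upper endpoint is about $C^2Z\sigma/2$. So without further assumptions, the excess variance can be of order $\sigma$ rather than $\sigma^2$.

## 6 DISCUSSION

We compare with the derivation in the main paper of Lin et al. and with the outline of their supplement. We did not have the text of the supplement's proofs, so this is not a line-by-line comparison. Routine steps, such as those of Section 5.2, may coincide with theirs.

*Unbiasedness.* Lin et al. first treat nearly arbitrary resampling weights, using contribution functions, a second family of MIS weights, and a description of the output's support. They then specialize to Equation 1. That generality has its own uses, and we do not reprove it. The convergence theorem needs only the single calculation in Section 4.2.

*Distribution.* Their Theorem A.1 identifies $\mathbb E[W_Y\mid Y]$ with $1/p_Y(Y)$, from which Equation 5 follows by the conditional Jensen inequality. The extended-space view reaches it by data processing. Both routes are short once their supporting result is granted, and we claim no novelty for Equations 4 and 5. Our gain here is modest: Equation 3 replaces the supporting result by Cauchy–Schwarz, and four of the five conclusions need only a sign function.

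*Variance.* The larger gain is here. The decomposition in their Equation 31 passes through a third estimator, $f(Y)/p_Y(Y)$, and leads to
$$\Delta=\mathbb E\big[f(Y)^2\operatorname{Var}[W_Y\mid Y]\big]+\int_{\operatorname{supp}\hat p}f^2\Big(\frac1{p_Y}-\frac1{\bar p}\Big).$$
A proof along this route needs the conditional mean of $W_Y$, a bound on its conditional variance, and control of the reciprocal density $1/p_Y$. Equation 7 removes all three tasks. A divergence bound alone cannot replace it, because $\Delta$ depends on the joint law of $Y$ and $S$.

*Scope.* Like the original theorem, ours takes $\sigma\to0$ as a hypothesis. Lin et al. separately give sufficient conditions for it in their Section 5.7, using the weight bounds of their Theorem A.4. We neither use nor alter those results.

## 7 CONCLUSION

Under (H1)–(H3), the GRIS output weighted by its weight sum represents the target exactly. Dropping the weight yields the distribution guarantees. Using it to rewrite the ideal second moment yields the variance guarantees for $0\le f\le C\hat p$, with the optimal bound in terms of $Z$, $\sigma$ and $C$. Shifts and MIS weights enter only through Equation 2, and correlations affect the bounds only through $\sigma$.

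### 7.1 Future Work

*Faster rates.* For independent, identically distributed inputs and suitable moment conditions, the total variation error of resampling is of order $1/M$ [Deligiannidis et al. 2024], while Equation 4 gives order $1/\sqrt M$. The exact expressions in Equations 3 and 7 could help determine which reuse patterns retain the faster rate.

## A PROOF OF THE SHARP BOUND

### A.1 The Inequality, Section 5.3

Since $\mathbb E[S(S-Z)]=\sigma^2$, Equation 7 can be written
$$\Delta-\tfrac12C^2\sigma^2=\mathbb E\Big[\big(h(Y)^2-\tfrac12C^2\big)\,S\,(S-Z)\Big]. \tag{10}$$
We have $|h^2-C^2/2|\le C^2/2$ and $\mathbb E[S|S-Z|]\le\rho\sigma$. So the right side is at most $C^2\sigma\rho/2$ in absolute value, which is Equation 9. The bound $|\Delta|\le b/2$ follows from $\rho\le Z+\sigma$.

### A.2 Attaining the Endpoints, Section 5.3

Given $Z$, $C$ and $\sigma$, put $\lambda=\sigma/\rho\in[0,1)$. Take $\Omega=[0,1]$, $\hat p=Z$, $M=1$, the identity shift, and $m_1=1$. Let $X_1$ have density $q$, equal to $1-\lambda$ on the left half and $1+\lambda$ on the right half, and let $W_1=1/q(X_1)$.

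Assumptions (H1)–(H3) hold, with $Y=X_1$ and $S=Z/q(Y)$. Then
$$\mathbb E[S^2]=Z^2\int_0^1\frac1q=\frac{Z^2}{1-\lambda^2}=\rho^2,$$
so $S$ has the prescribed variance $\sigma^2$. Moreover, $S-Z=\lambda S$ on the left half and $S-Z=-\lambda S$ on the right half.

Choose $f=C\hat p$ on the left half and $f=0$ on the right. The random variable in Equation 10 then equals $C^2\lambda S^2/2$ on both halves. Its mean is $C^2\sigma\rho/2$, which gives the upper endpoint. Exchanging the halves in the definition of $f$ reverses the sign and gives the lower endpoint. □

## B CORRECTNESS NOTES

*On the assumptions.* Our hypotheses add nothing to those of Lin et al. Assumption (H1) is their Definition 4.1 with $W_i\ge0$, which they assume from their Section 4.4 onward. They state the definition for integrable $\varphi$. To reach any $\varphi\ge0$, apply it to $\min(\varphi,n)\mathbf 1_{K_n}$, with sets $K_n\uparrow\Omega_i$ of finite measure, and use monotone convergence.

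Assumption (H2) is their Definition 4.2 with its Jacobian. Their Equation 20 requires non-negative MIS weights that partition unity on $\operatorname{supp}Y$, and their Equation 57 requires $\operatorname{supp}\hat p\subset\operatorname{supp}Y$. Together these give (H3). Our $w_i$ and $W_Y$ are their Equations 19 and 22. The case $\sigma=\infty$, excluded in part (c), makes their bound vacuous.

*On partial coverage.* Suppose the MIS weights partition unity only on $U=\operatorname{supp}\hat p\cap\bigcup_iB_i$, the output support in their Equation 15. The calculation in Section 4.2 then ends with $\int_U g\hat p$. Taking $g=h$ gives $\mathbb E[f(Y)W_Y]=\int_Uf$, so their unbiasedness statement for these weights also follows without full coverage.
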